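# ATA Revisited: A Short Proof of the Computation-Time Guarantee for Adaptive Task Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Task Allocation (ATA) divides $B$ tasks per round among workers whose speeds are random and unknown. Maranjyan, Saad, Richtárik and Orabona (2025) bound its expected running time over $K$ rounds by $1+4\eta\ln B$ times that of the best fixed allocation, plus $\mathcal O(\ln K)$, where $\eta$ measures the relative noise. We give a short, self-contained proof for the unmodified algorithm, with $2$ in place of $4$. The proof needs no combinatorial property of optimal allocations, no tie-breaking rule and no quoted concentration inequality. It also gives explicit regret bounds for both ATA and ATA-Empirical.

## 1 Introduction

We consider a scheduling problem that arises when $n$ workers share a minibatch computation:

- In every round, $B$ interchangeable tasks are divided among the workers in advance.
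- Each worker runs its share sequentially, and task durations follow an unknown, worker-specific distribution.
- The round ends when the last worker finishes.

ATA (Maranjyan et al., 2025) keeps a lower confidence bound $s_i$ on each worker's mean duration. It plays an allocation $\boldsymbol a$ that minimizes $\max_i a_is_i$. The main theorem of that paper (Theorem 4.2) says that this is nearly as fast as knowing the distributions. Our aim is to prove that theorem with as little machinery as possible.

### 1.1 A Motivating Example: Ties Between Allocations

The original proof pairs an overloaded worker with an underloaded one and contradicts the exchange property $a_is_i\le(a_j+1)s_j$. A minimizer need not have this property: take $\boldsymbol s=(1,1,1)$, $B=4$ and $\boldsymbol a=(2,2,0)$. The proof therefore selects a special minimizer, and establishes the property through two inductions and a case analysis.

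All of this can be skipped. When the confidence bounds are valid, the estimated load of every worker is at most the true optimal value, whichever minimizer is played. That inequality alone limits how long a worker can remain overloaded.

### 1.2 Contributions

Our proof consists of two lemmas and one counting step.

| Step | Maranjyan et al. (2025) | This paper |
|---|---|---|
| Structure of minimizers | Lemmas C.2, C.3 and D.1 | Not needed |
| Confidence bounds | Lemmas E.1 and E.5, Bernstein's inequality | One recursion (Lemma 5) |
| Regret of ATA | Contradiction involving two workers | Direct count for one worker |
| Regret to running time | Lemmas E.4 and E.5, with a tuned parameter | Jensen's inequality for relative errors (Lemma 6) |
| ATA-Empirical | A second regret proof and Lemma E.3 | One more inequality |

The argument also repairs two points. First, the original proof applies a fixed-sample-size inequality at a random sample size. Lemma 5 handles the random size without enlarging the confidence radius. Second, the explicit regret bound in their Theorem 6.1 omits a term that matters when the gaps are much larger than the noise. We include this term and show that it cannot be dropped. The statement of the main theorem is unaffected.

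## 2 Related Work

The original analysis also appears in the thesis of Maranjyan (2026). The closest later work is by Begunov et al. (2026). They improve the dependence on the gaps, and the multiplicative factor for large $B$. We do not pursue these refinements. Their version of ATA uses a different confidence radius, built from $\ln(2Bk^3)$ rather than $\ln(2k^2)$. Their proof splits the regret into levels of per-task loss, counts samples at each level, and sums over the levels. We keep the original radius and use one threshold per worker.

Several features of our analysis are already in Begunov et al. (2026): bounding a round's regret by the bottleneck worker's confidence width, counting tasks rather than rounds, a regret term linear in the noise scale, and the factor $\ln\min\{n,B\}$. We also borrow their notation $b_i,\Delta_i$. The optimism argument itself is standard (Auer et al., 2002a; Chen et al., 2013).

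Random sample sizes are usually handled by a union bound or by peeling (Garivier & Moulines, 2008). Here both would introduce a dependence on $B$. We instead adapt two devices from online learning. One is the square-root telescoping of Auer et al. (2002b). The other is to pay an additive price whenever the learning rate in an exponential potential decreases, as in Gaillard et al. (2014). Related scale-invariant bounds for self-normalized martingales are studied by Chen et al. (2026). The log-sum-exp bound in Lemma 6 is classical.

## 3 Problem Setup

### 3.1 Task Allocation Protocol

Let $\mathcal A:=\{\boldsymbol a\in\mathbb Z_{\ge0}^n:\sum_i a_i=B\}$. In round $k$, the learner chooses $\boldsymbol a_k\in\mathcal A$ using past observations. It then observes the durations $X_{i,k}^{(u)}$ for $u\le a_{i,k}$. The round takes time

$$
C(\boldsymbol a_k):=\max_{i\in[n]}\sum_{u=1}^{a_{i,k}}X_{i,k}^{(u)}.
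$$

### 3.2 Modeling Assumptions

The durations are independent, and those of worker $i$ are copies of a variable $X_i$ with mean $\mu_i$. Write $\|X\|_{\psi_1}:=\inf\{c>0:\mathbb Ee^{|X|/c}\le2\}$.

Maranjyan et al. (2025) measure the noise by $\|X_i\|_{\psi_1}$ in some places and by $\|X_i-\mu_i\|_{\psi_1}$ in others. To cover both conventions, we set

$$
\alpha_i:=\min\{\|X_i\|_{\psi_1},\|X_i-\mu_i\|_{\psi_1}\},\qquad \eta:=\max_i\frac{\alpha_i}{\mu_i}.
$$

**Assumption A.** Every $X_i$ is positive, and $\alpha>0$ satisfies $\alpha_i\le\alpha$ for all $i$.

### 3.3 Objective

We compare the learner's expected total time with that of the best fixed allocation:

$$
\mathcal C_K:=\sum_{k=1}^K\mathbb E\,C(\boldsymbol a_k),\qquad \mathcal C_K^*:=K\min_{\boldsymbol a\in\mathcal A}\mathbb E\,C(\boldsymbol a).
$$

## 4 Adaptive Task Allocation

### 4.1 Proxy Loss

Let $\ell(\boldsymbol a,\boldsymbol s):=\max_i a_is_i$. Fix any minimizer $\bar{\boldsymbol a}$ of $\ell(\cdot,\boldsymbol\mu)$ over $\mathcal A$, and let $\ell^*$ be the minimum value. The proxy regret is

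$$
\mathcal R_K:=\sum_{k=1}^K\mathbb E\big[\ell(\boldsymbol a_k,\boldsymbol\mu)-\ell^*\big].
$$

### 4.2 The Algorithm

Let $K_{i,k}$ be the number of tasks given to worker $i$ before round $k$, and let $\hat\mu_{i,k}$ be their average duration. Define

$$
r_{i,k}:=2\left(\sqrt{\frac{\ln(2k^2)}{K_{i,k}}}+\frac{\ln(2k^2)}{K_{i,k}}\right),\qquad s_{i,k}:=(\hat\mu_{i,k}-\alpha r_{i,k})_+ .
$$

If $K_{i,k}=0$, set $r_{i,k}=\infty$ and $\hat\mu_{i,k}=s_{i,k}=0$. ATA with inputs $(B,\alpha)$ plays

$$
\boldsymbol a_k\in\arg\min_{\boldsymbol a\in\mathcal A}\ell(\boldsymbol a,\boldsymbol s_k).
$$

Ties may be broken by any rule that does not look ahead.

### 4.3 Upper Bound on the Total Computation Time

**Theorem 1** (Proof in Appendix A.3). *Under Assumption A, let $\gamma:=1+2\eta\ln\min\{n,B\}$. Then ATA with inputs $(B,\alpha)$ satisfies*

$$
\mathcal C_K\le\gamma\,(\mathcal C_K^*+\mathcal R_K)\le\gamma\,\mathcal C_K^*+\mathcal O(\ln K).
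$$

Since $\gamma\le1+4\eta\ln B$, this contains Theorem 4.2 of Maranjyan et al. (2025) under either convention. As in their statement, the hidden constant depends on the instance. The next section makes it explicit.

## 5 Theoretical Results

For each worker, define

$$
b_i:=\lfloor\ell^*/\mu_i\rfloor+1,\qquad \Delta_i:=\mu_i-\frac{\ell^*}{b_i}>0,\qquad D_i:=B\mu_i-\ell^*,
$$

and let $D:=\max_iD_i$. Thus $b_i$ is the least number of tasks that pushes worker $i$'s mean load above $\ell^*$. It equals $\bar a_i+k_i$ in the original notation. We have $D_i\ge0$, because giving every task to worker $i$ is feasible.

### 5.1 Guarantees for ATA

**Theorem 2** (Proof in Appendix A.1). *Under Assumption A, ATA with inputs $(B,\alpha)$ satisfies*

$$
\mathcal R_K\le2nD+\sum_{i=1}^n\frac{D_i}{B}\left(\frac{16\alpha^2}{\Delta_i^2}+\frac{8\alpha}{\Delta_i}\right)\ln(2K^2).\tag{1}
$$

In this notation, Theorem 6.1 of Maranjyan et al. (2025) reads

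$$
\mathcal R_K\le2nD+c\sum_{i=1}^n\frac{D_i}{b_i}\,\frac{\alpha^2}{\Delta_i^2}\,\ln K.\tag{2}
$$

This is trivial for $K=1$. For $K\ge2$ we have $\ln(2K^2)\le3\ln K$, and $D_i>0$ implies $b_i\le B$. Hence (1) gives (2) with $c=48+24\max_i\Delta_i/\alpha$.

If $\alpha\ge\max_i\|X_i\|_{\psi_1}$, as in their Section 3.2, then Jensen's inequality gives $\Delta_i\le\mu_i\le\alpha$, so $c=72$ works. If $\alpha$ bounds only the centered norms, no numerical constant works.

**Proposition 3** (Proof in Appendix A.4). *For every $c>0$, there is an instance with $\alpha=\max_i\|X_i-\mu_i\|_{\psi_1}$ on which (2) fails for all large $K$.*

**Proof sketch of Theorem 2.** When all confidence intervals are valid, worker $i$ can receive $b_i$ or more tasks only if its interval has length at least $\Delta_i$. This stops after $\mathcal O(\ln K)$ tasks, each costing at most $D_i/B$. The expected number of rounds with an invalid interval is at most $n$.

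### 5.2 Guarantees for ATA-Empirical

ATA-Empirical takes a positive input $\bar\eta\ge\eta$ and uses the scores $s_{i,k}:=\hat\mu_{i,k}(1-\bar\eta r_{i,k})_+$ instead.

**Theorem 4** (Proof in Appendix A.2). *Theorems 1 and 2 hold for ATA-Empirical, with $\bar\eta\mu_i$ replacing $\alpha$ in the $i$-th summand of (1).*

As above, this gives the bound in Theorem 6.3 of Maranjyan et al. (2025) with $c=48+24/\bar\eta$.

## A Proofs of the Main Results

### A.1 Proof of Theorem 2

Call round $k$ *clean* if $|\hat\mu_{i,k}-\mu_i|\le\alpha r_{i,k}$ for all $i$. By Lemma 5, the expected number of other rounds is at most $n$. Each has regret at most $D$, so together they contribute at most $nD$.

In a clean round,

$$
\mu_i-2\alpha r_{i,k}\le s_{i,k}\le\mu_i\qquad\text{for all }i.\tag{3}
$$

Charge each clean round $k\le K$ with positive regret to one worker $i$ satisfying $a_{i,k}\mu_i=\ell(\boldsymbol a_k,\boldsymbol\mu)>\ell^*$. Then $a_{i,k}\ge b_i$. The choice of $\boldsymbol a_k$ and the upper bound in (3) give

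$$
b_is_{i,k}\le\ell(\boldsymbol a_k,\boldsymbol s_k)\le\ell(\bar{\boldsymbol a},\boldsymbol s_k)\le\ell^*.
$$

Hence $\Delta_i\le\mu_i-s_{i,k}\le2\alpha r_{i,k}$. Put $L:=\ln(2K^2)$ and $t:=K_{i,k}$. If $t\ge1$, the AM–GM inequality yields

$$
\Delta_i\le4\alpha\sqrt{\frac Lt}+4\alpha\frac Lt\le\frac{\Delta_i}2+\left(\frac{8\alpha^2}{\Delta_i}+4\alpha\right)\frac Lt.
$$

So every round charged to $i$ satisfies

$$
K_{i,k}\le T_i:=\left(\frac{16\alpha^2}{\Delta_i^2}+\frac{8\alpha}{\Delta_i}\right)L.
$$

Applying this to the last such round shows that worker $i$ receives at most $T_i+B$ tasks in all the rounds charged to it. Since $a_{i,k}\le B$, each of these rounds has regret $a_{i,k}\mu_i-\ell^*\le a_{i,k}D_i/B$. Their total regret is therefore at most $D_i+T_iD_i/B$. Summing over $i$ and adding $nD$ proves (1). ∎

### A.2 Proof of Theorem 4

Define clean rounds with $\bar\eta\mu_i$ in place of $\alpha$ for worker $i$. Lemma 5 still applies, because $\bar\eta\mu_i\ge\alpha_i$. In a clean round, put $x:=\bar\eta r_{i,k}$. If $x<1$, then

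$$
\mu_i(1-2x)\le\mu_i(1-x)^2\le s_{i,k}\le\mu_i(1+x)(1-x)\le\mu_i.
$$

If $x\ge1$, then $s_{i,k}=0$ and the outer bounds still hold. This is (3) with $\bar\eta\mu_i$ in place of $\alpha$. Appendices A.1 and A.3 use nothing else about the scores except that they are nonnegative. ∎

### A.3 Proof of Theorem 1

The durations in round $k$ are independent of $\boldsymbol a_k$. Applying the upper bound of Lemma 6 conditionally on $\boldsymbol a_k$ gives

$$
\mathcal C_K\le\gamma\sum_{k=1}^K\mathbb E\,\ell(\boldsymbol a_k,\boldsymbol\mu)=\gamma\,(K\ell^*+\mathcal R_K).
$$

The lower bound of Lemma 6 gives $K\ell^*\le\mathcal C_K^*$, and Theorem 2 gives $\mathcal R_K=\mathcal O(\ln K)$. ∎

### A.4 Proof of Proposition 3

This example is not used in the other proofs. Take $n=2$, $B=1$ and $G>\max\{c,1\}$. Let $X_1=G\pm\ln2$ with equal probabilities, and let $X_2=2G$. Then $\alpha=1$, and the right side of (2) is $4G+(c/G)\ln K$. It suffices to show that, for large $K$, the regret is at least $\ln K$ on every sample path.

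Each use of worker 2 costs $G$, so the claim holds if worker 2 is used at least $K/2$ times. Otherwise, let $k\le K$ be the last round that uses worker 1. Then $k>K/2$ and $K_{1,k}>K/2-1$. Since $\hat\mu_{1,k}\ge1-\ln2$, we have $s_{1,k}>0$ once $K$ exceeds an absolute constant.

Worker 1 was chosen, so $s_{2,k}\ge s_{1,k}>0$. Thus $2G>r_{2,k}\ge2\ln(2k^2)/K_{2,k}$, and the regret is at least $GK_{2,k}>\ln(2k^2)\ge\ln K$. ∎

## B Technical Lemmas

Both lemmas use the following consequence of the definition of $\alpha_i$. If $\beta>0$ and $\beta\ge\alpha_i$, then either $W=X_i/\beta$ or $W=(X_i-\mu_i)/\beta$ satisfies

$$
\mathbb Ee^{|W|}\le2,\qquad \frac{X_i-\mu_i}{\beta}=W-\mathbb EW\le|W|.\tag{4}
$$

**Lemma 5.** *Let $\beta>0$ and $\beta\ge\alpha_i$. For every allocation strategy,*

$$
\sum_{k\ge1}\mathbb P\big(|\hat\mu_{i,k}-\mu_i|>\beta r_{i,k}\big)\le1.
$$

*Proof.* Integrating $ez\le e^z$ repeatedly from $0$ gives $e\,z^p/p!\le e^z-1$ for $z\ge0$ and integers $p\ge2$. For $W$ as in (4), it follows that $\mathbb E|W|^p/p!\le1/e\le3/8$. Using $\ln y\le y-1$, we get for $0\le\lambda<1$

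$$
\ln\mathbb Ee^{\pm\lambda(W-\mathbb EW)}\le\mathbb E\big[e^{\pm\lambda W}-1\mp\lambda W\big]\le\frac38\cdot\frac{\lambda^2}{1-\lambda}.\tag{5}
$$

The term $k=1$ vanishes. Fix $k\ge2$ and a sign, and put $L:=\ln(2k^2)$. For $q\le k$, define

$$
S_q:=\pm\frac{K_{i,q}(\hat\mu_{i,q}-\mu_i)}{\beta},\qquad v_q:=\sqrt{LK_{i,q}},\qquad \lambda_q:=\frac{4L}{4L+3v_q},\qquad M_q:=e^{\lambda_q(S_q-v_q)}.
$$

We claim that $\mathbb EM_{q+1}\le1+\mathbb EM_q$. Let $\mathbb E_q$ denote expectation given the earlier rounds and $\boldsymbol a_q$. These determine $v_{q+1}$ and $\lambda_{q+1}$. If $a_{i,q}=0$, then $M_{q+1}=M_q$. Otherwise, $S_{q+1}-S_q$ is a sum of $a_{i,q}$ fresh copies of $\pm(W-\mathbb EW)$, and (5) gives

$$
\ln\mathbb E_q\,e^{\lambda_{q+1}(S_{q+1}-S_q)}\le\lambda_{q+1}\frac{a_{i,q}L}{2v_{q+1}}=\lambda_{q+1}\frac{v_{q+1}^2-v_q^2}{2v_{q+1}}\le\lambda_{q+1}(v_{q+1}-v_q).
$$

Since $0<\lambda_{q+1}\le\lambda_q$, we obtain

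$$
\mathbb E_qM_{q+1}\le M_q^{\lambda_{q+1}/\lambda_q}\le1+M_q.
$$

This proves the claim. As $M_1=1$, it follows that $\mathbb EM_k\le k$.

If $|\hat\mu_{i,k}-\mu_i|>\beta r_{i,k}$, then $S_k>2v_k+2L$ for one of the two signs. For that sign, $\ln M_k>\lambda_k(v_k+2L)\ge4L/3$. By Markov's inequality, the $k$-th term of the sum is at most $2ke^{-4L/3}=2^{-1/3}k^{-5/3}$. Finally, convexity of $x^{-5/3}$ gives

$$
2^{-1/3}\sum_{k\ge2}k^{-5/3}\le2^{-1/3}\int_{3/2}^\infty x^{-5/3}\,dx=(3/4)^{1/3}<1.\qquad∎
$$

**Lemma 6.** *For every $\boldsymbol a\in\mathcal A$, we have $\ell(\boldsymbol a,\boldsymbol\mu)\le\mathbb E\,C(\boldsymbol a)\le\gamma\,\ell(\boldsymbol a,\boldsymbol\mu)$.*

*Proof.* The lower bound holds because $C(\boldsymbol a)$ is at least worker $i$'s total time, whose mean is $a_i\mu_i$.

For the upper bound, let $i$ range over the $m\le\min\{n,B\}$ workers with $a_i>0$. If $m=1$ or $\eta=0$, then $\mathbb E\,C(\boldsymbol a)=\ell(\boldsymbol a,\boldsymbol\mu)$. Otherwise, write worker $i$'s total time as $a_i\mu_i(1+\eta Z_i)$. This time is positive, so

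$$
C(\boldsymbol a)\le\ell(\boldsymbol a,\boldsymbol\mu)\Big(1+\eta\max_iZ_i\Big).
$$

Each $Z_i$ is an average of copies of $(X_i-\mu_i)/(\eta\mu_i)$. Convexity and (4) with $\beta=\eta\mu_i$ give $\mathbb Ee^{Z_i}\le2$. By Jensen's inequality,

$$
\mathbb E\max_iZ_i\le\ln\sum_i\mathbb Ee^{Z_i}\le\ln(2m)\le2\ln m.\qquad∎
$$
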